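# Which Graph Neural Networks Can Be Instant? Constant-Depth Networks under Random Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are often deployed on graphs that keep changing. Provably fast methods for keeping their outputs current exist for PageRank-style propagation, but they do not cover max pooling or attention. We determine which aggregators admit such methods when the depth is constant and the changes between two arbitrary snapshots arrive in uniformly random order.

Let $m$ be the combined size of the snapshots, and let the width and the cost of local computations be polylogarithmic. We maintain max-aggregation networks *exactly*, after every event, in total time $\tilde O(m)$. We maintain networks that mix mean, max and softmax attention to entrywise error $\varepsilon$ in total time $\tilde O(m/\varepsilon)$, if their states are bounded and their Lipschitz constants and attention logits are polylogarithmic. Both time bounds hold with high probability.

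We then prove a dichotomy over all bounded aggregators, at constant width and inverse-polylogarithmic error. An aggregator can be added to these networks without losing near-linear total time if and only if it is stable under small shifts of its messages and small relative changes of their multiplicities. Standard deviation passes this test, while median and sum fail it. Under the OMv conjecture, sum remains hard even if outputs are computed only on request, and max becomes hard in adversarial order.

## 1 Introduction

A message-passing GNN represents each node by repeatedly aggregating messages from its neighbors. One changed edge can make many representations stale, and a forward pass is too expensive to run after every change. With InstantGNN, Zheng et al. [1] showed that linear PageRank-style propagation can be repaired locally, and they bounded the repair cost for randomly arriving edges. Banihashem et al. [2] later added an entrywise activation and removed the randomness.

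**Motivation.** Both analyses use a conservation property. After normalization, a node of degree $D$ responds to one neighbor by about $1/D$, which pays for notifying its $D$ neighbors. Max pooling [3] and sharp attention [4] lack this property, since one edge can completely change the state of a hub.

A running maximum of fixed values does change only logarithmically often in random order. That argument stops at the first layer, because later messages both rise and fall and are correlated through shared neighbors. We therefore ask: *for which aggregators can all outputs be kept current at nearly the cost of one forward pass?*

**Contributions.** We answer this question for constant depth and random arrival order. The snapshots, attributes and weights may all be chosen adversarially.

- **Exact maintenance.** In a max network of polylogarithmic width, every node state changes only polylogarithmically often, with high probability. The message and update functions are arbitrary (Theorem 1).
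- **Attention.** A deterministic algorithm maintains bounded networks with mean, max and attention in total time $\tilde O(m/\varepsilon)$ with high probability, when the network parameters are polylogarithmic (Theorem 2).
- **A dichotomy.** For such networks of constant width, at inverse-polylogarithmic error, one continuity condition decides whether a further aggregator preserves near-linear total time (Theorem 3).
- **Lower bounds.** For explicitly stored outputs, the factor $1/\varepsilon$ is necessary when $\varepsilon\ge m^{-1/2}$, and so is a logarithmic factor per layer (Theorem 4). Under OMv, answering on request helps neither sum in random order nor max in adversarial order (Theorem 5).

## 2 Preliminaries

Graphs are undirected and may have loops. Logarithms are base 2, and $\tilde O$ hides powers of $\log m$. Upper bounds count real operations at unit cost.

**Table 1: Notation.**

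| Notation | Description |
|---|---|
| $n$, $k$ | numbers of nodes and events |
| $m$ | $n$ plus the number of edges in either snapshot |
| $\mathcal N(v)$ | current neighbors of $v$ |
| $L$, $d$ | depth and width of the network |
| $N=4Ldm$ | size parameter |
| $\tau\ge d$ | time to evaluate one layer's local functions once |
| $h,\ \tilde h,\ \hat h$ | true, candidate and published states |

### 2.1 Dynamic Graphs

An adversary chooses two attributed graphs on the same nodes. An *event* inserts an edge, deletes an edge or replaces an attribute vector. There is one event for each difference between the snapshots, so $k\le m$. The algorithm receives the first snapshot and then the events, one at a time, in uniformly random order.

Inserting edges at uniformly random vacant pairs, as in the analysis of [1], is a special case: condition on the set of inserted edges.

**Problem Definition.** After every event, an array must hold the network's output at every node, exactly or to entrywise error $\varepsilon$. We bound the total time, including initialization. When $k=\Omega(m)$, total time $\tilde O(m)$ means polylogarithmic amortized time per event.

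### 2.2 Message-Passing GNNs

The state $h^0(v)\in\mathbb R^d$ is the attribute of $v$. Layer $\ell$ has $d$ channels and computes
$$
a_c(v)=f_c\big(\{\!\{\psi_c(h^{\ell-1}(v),h^{\ell-1}(u)):u\in\mathcal N(v)\}\!\}\big),\qquad
h^\ell(v)=\phi\big(h^{\ell-1}(v),a(v)\big).
$$
The *aggregators* $f_c$ map multisets to numbers, with value 0 on the empty multiset. All functions may depend on the layer.

In a **max network**, every aggregator is the maximum, and $\psi_c,\phi$ are arbitrary.

In a **$\Lambda$-network**, where $\Lambda\ge1$, all coordinates of states, messages and aggregates lie in $[-1,1]$. Each coordinate $F$ of $\psi_c$ or $\phi$ satisfies, on the whole cube of inputs,
$$
|F(y)-F(y')|\le\sum_i\lambda_i|y_i-y_i'|\quad\text{for some }\lambda_i\ge0\text{ with }\sum_i\lambda_i\le\Lambda. \tag{1}
$$
For example, (1) holds for a perceptron with 1-Lipschitz activations whose weight matrices have $\ell_\infty$ operator norms with product at most $\Lambda$. The **standard aggregators** are:

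- *max*, which also gives min;
- *attention*, which maps pairs $(s_u,x_u)$ to $\sum_u \exp(\Lambda s_u)x_u/\sum_u\exp(\Lambda s_u)$ and gives the mean when all $s_u=0$;
- *degree*, which maps $S$ to $F(|S|)$, where $|F(i)-F(j)|\le\Lambda|\ln(i/j)|$ for $i,j\ge1$.

Dividing states by $\deg(v)^{1-\beta}$ turns the propagation matrix $\mathbf D^{-\beta}\mathbf A\mathbf D^{\beta-1}$ of [1] into a mean. The model therefore includes finitely many steps of that propagation, with the same degree-scaled error.

## 3 Related Work

### 3.1 Incremental Propagation

**PageRank-based methods.** Bahmani et al. [5] maintain PageRank in random order, and Zhang et al. [6] introduced the dynamic push method used in [1]. Jayaram et al. [7] give upper and lower bounds for adversarial order. Banihashem et al. [2] obtain amortized time $O(1/\varepsilon)$ for a contractive nonlinear fixed point without learned propagation weights, feature mixing or attention. Their result allows adversarial order and infinite depth, so ours do not subsume it.

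**Inference systems.** InkStream [8], RIPPLE++ [9] and the system of Wang et al. [10] update layered GNNs by reusing unaffected intermediate results. Our Algorithm 1 follows that design, with residual thresholds as in [1]. Our contribution is its analysis.

### 3.2 Sensitivity and Average-Case Hardness

Håstad's switching lemma [11, 12] implies that Boolean circuits of constant depth and polynomial size have polylogarithmic average sensitivity [13, 14]. Hahn and Rofin [15] study the sensitivity of transformers. Dong and Yoshida [16] use average sensitivity to limit the changes of online solutions in random order. The classification of symmetric Boolean functions in $\mathrm{AC}^0$ [17] is a static relative of our dichotomy.

Our proofs also use the Occam argument [18], Cohen's size estimator [19] and a sum over precision levels in the spirit of multilevel Monte Carlo. The OMv conjecture is from [20]. Hiding OMv inputs in the parities of random updates is a technique of [21, 22].

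**Limitation.** We know of no earlier near-linear total-time bound for multilayer max networks, or for attention with polylogarithmic logits, on graphs of unbounded degree. Nor do we know of an earlier classification of aggregators by maintenance cost.

## 4 Instant Message Passing

We first describe the algorithm, then bound its cost, and finally treat arbitrary aggregators. All proofs are in the appendices.

### 4.1 Lazy Propagation Method

Each node keeps a published state $\hat h^\ell(v)$. Its candidate $\tilde h^\ell(v)$ is the result of applying layer $\ell$ to the published states of layer $\ell-1$ on the current graph. For each node, layer and channel, a balanced tree stores the incoming messages and their maximum, attention sums or count. One exact forward pass initializes everything.

**Algorithm 1: processing one event, with thresholds $\theta_1,\dots,\theta_L$.**

1. For an edge event, add or remove its messages and mark its endpoints in every layer. For an attribute event, publish the new attribute in layer 0.
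2. For $\ell=1,\dots,L$, unmark each marked node $v$ of layer $\ell$ and recompute $\tilde h^\ell(v)$. Publish it if $\|\tilde h^\ell(v)-\hat h^\ell(v)\|_\infty>\theta_\ell$.

*Publishing* overwrites $\hat h^\ell(v)$. If $\ell<L$, it also refreshes the next layer's messages in both directions on the edges at $v$, and marks $v$ and its neighbors in that layer.

A publication costs $O((1+\deg v)\tau\log N)$. If every node publishes at most $P$ times per layer, the total time is therefore
$$
O\big(Lm\tau(P+1)\log N\big). \tag{2}
$$

**Lemma 1.** *Consider a $\Lambda$-network with standard aggregators. Set $\eta_\ell=\frac{\varepsilon}{4}(12\Lambda^3)^{\ell-L}$ and $\theta_\ell=3\eta_\ell$. After every event, in any order, the candidates of layer $\ell$ have error at most $\eta_\ell$ and its published states have error at most $4\eta_\ell$.*

### 4.2 Analysis

**Theorem 1 (Cost of Exact Maintenance).** *With zero thresholds, Algorithm 1 maintains any max network exactly. With probability at least $1-N^{-4}$ over the order, every state changes at most $(Cd\log N)^L\log N$ times, and the total time is at most*
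$$m\tau\,(Cd\log N)^L\log^2N,$$
*where $C$ is an absolute constant.*

**Theorem 2 (Cost with Attention).** *Let $0<\varepsilon\le1$. With the thresholds of Lemma 1, Algorithm 1 maintains any $\Lambda$-network with standard aggregators to error $\varepsilon$. With probability at least $1-N^{-4}$ over the order, its total time is at most*
$$\frac{m\tau d}{\varepsilon}\,(\Lambda\log N)^{O(L)}.$$

Both proofs treat a state as a function of the bits that record which events have arrived. We hide a random fraction of those bits and recover the state by reading only a few hidden ones. For max networks the recovery is exact. With attention, its error is proportional to the hidden fraction, at every scale. In both cases, it follows that a random next event moves the state very little.

### 4.3 Extension to Arbitrary Aggregators

Fix $q\ge1$ and any aggregator $f$ from finite multisets in $[-1,1]^q$ to $[-1,1]$. A **$\delta$-move** is one of two operations on a multiset:

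- a *shift* moves every element by at most $\delta$ in the sup norm;
- a *duplication* adds at most $\delta c$ copies of one element that has multiplicity $c$.

We call $f$ **stable** if for every $a>0$ there is $b>0$ such that, for all large $n$, a $(\log n)^{-b}$-move on a multiset of size at most $n$ changes $f$ by at most $(\log n)^{-a}$.

**Theorem 3 (Dichotomy).**

*(i) Suppose $f$ is stable. Consider a $\Lambda$-network of constant depth and width that uses $f$ and the standard aggregators, and let $\Lambda$, $\tau$ and $1/\varepsilon$ be polylogarithmic in $m$. With probability $1-O(m^{-4})$, a randomized algorithm maintains it to error $\varepsilon$ using $\tilde O(m)$ time and evaluations of $f$. Each evaluation is on polylogarithmically many distinct values, given with their multiplicities.*

*(ii) Suppose $f$ is not stable. Then there are a constant $a$ and a fixed $\Lambda$-network using mean, max and $f$ with the following property. For every $C$, there are arbitrarily large insertion-only instances on which, with probability $1-o(1)$ over the order, every output sequence of error at most $(\log m)^{-a}$ makes more than $m\log^Cm$ entry changes.*

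For example, standard deviation is stable, since a $\delta$-move changes it by $O(\sqrt\delta)$. The $r$-th largest message is stable for fixed $r$, since duplications with $\delta\le 1/r$ leave it unchanged.

The median is unstable: add two zeros to $c$ zeros and $c+1$ ones. For every $0\le\gamma<1$, the sum divided by $|S|^\gamma$ and clipped to $[-1,1]$ is also unstable: shift $n$ zeros by $n^{\gamma-1}$.

## 5 Lower Bounds

**Theorem 4 (Cost of Depth and Accuracy).** *For each fixed $L\ge7$, there is a fixed $L$-layer $\Lambda$-network using mean and max with the following property. For large $m$ and $m^{-1/2}\le\varepsilon\le1/16$, some insertion-only instance of size $\Theta(m)$ forces $\Omega(m\varepsilon^{-1}\log^{L-6}m)$ output changes in every order. Exact maintenance of a fixed $L$-layer max network can require $\Omega(m\log^{L-6}m)$ changes.*

At constant width, the exponent of the logarithm in Theorem 1 is thus correct up to an additive constant.

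An algorithm might avoid output changes by reporting a node's output only when queried. To rule out a fast algorithm of this kind, we use the OMv conjecture [20]. It states that no word-RAM algorithm multiplies an $R\times R$ Boolean matrix by $R$ online vectors in time $O(R^{3-\delta})$, for a fixed $\delta>0$, with success probability $2/3$. Allowing polynomial preprocessing of the matrix gives an equivalent conjecture [20].

**Theorem 5 (Hardness with Queries).** *Assume OMv and fix $\delta>0$. In each setting below, no word-RAM algorithm with polynomial preprocessing handles the insertions and $O(m)$ node queries in expected time $O(m^{3/2-\delta})$, with all answers within $1/4$ with probability $9/10$:*

*(a) a fixed max network, or an attention network with $\Lambda=O(\log m)$, in adversarial order;*

*(b) a fixed $\Lambda$-network with clipped sum aggregation, in random order.*

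## 6 Conclusion

For constant-depth networks, random arrival order makes max pooling and attention cheap to maintain. Among bounded Lipschitz networks at inverse-polylogarithmic error, stability identifies exactly which further aggregators can be added. These results are asymptotic, and we have not optimized the exponent in Theorem 2 or run experiments.

## A Error Analysis

We prove Lemma 1. Consider an attention aggregate $g$ with normalized weights $\pi_u$. Its partial derivatives are $\pi_u$ in $x_u$ and $\Lambda\pi_u(x_u-g)$ in $s_u$, and their absolute values sum to at most $3\Lambda$. Max is 1-Lipschitz, and degree ignores message values. By (1), a layer on a fixed graph is therefore $3\Lambda^3$-Lipschitz in the sup norm.

Layer 0 is exact. If the published states of layer $\ell-1$ have error at most $4\eta_{\ell-1}$, the candidates of layer $\ell$ have error at most $12\Lambda^3\eta_{\ell-1}=\eta_\ell$. The threshold adds at most $3\eta_\ell$. ∎

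## B Sensitivity under Random Arrivals

Let $z\in\{0,1\}^k$ record which events have arrived, and let $z^e$ be $z$ with bit $e$ flipped. For a function $g$ into a metric space of diameter at most 2, define its *sensitivity*
$$s_g(z)=\sum_e\operatorname{dist}\big(g(z),g(z^e)\big).$$

### B.1 From Sensitivity to Movement

**Lemma 2.** *Let $B\ge1$. Suppose that the restriction of $g$ to every subcube has sensitivity at most $B$ at a uniform point, except with probability $N^{-10}$. Then, with probability at least $1-N^{-5}$, $g$ travels total distance $O(B\log N)$ along a random order.*

*Proof.* Let $z_i$ be the vector after $i$ events, and let $Y_i$ be the length of the next step. Fix $1\le i<k$ and put $p=i/k$. Choose a subcube by leaving each coordinate free independently with probability $2\min(p,1-p)$. Fix the other coordinates to 0 if $p\le1/2$, and to 1 otherwise.

A uniform point $z$ of this subcube has independent Bernoulli$(p)$ bits. Given $z$, each zero coordinate is free with probability $\min(1,i/(k-i))$. Let $\beta_i(z)$ be the conditional probability that the sensitivity within the subcube exceeds $B$. Averaging over the subcube gives
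$$\min\Big(1,\frac{i}{k-i}\Big)\sum_{e:z_e=0}\operatorname{dist}(g(z),g(z^e))\le B+2k\beta_i(z).$$
Hence
$$\mu_i:=\mathbb E[Y_i\mid z_0,\dots,z_i]\le\frac{B+2k\beta_i(z_i)}{\min(i,k-i)}.$$

The mode of $\mathrm{Bin}(k,p)$ is $i$, and it has probability at least $1/(k+1)$. Thus $\mathbb E\beta_i(z_i)\le(k+1)N^{-10}$. Markov's inequality and $\mu_0\le2$ give $\sum_i\mu_i\le3+2B(1+\ln k)$, except with probability $2N^{-7}$.

Since $\exp(y/2)\le1+y$ on $[0,2]$, the partial products of $\exp(Y_i/2-\mu_i)$ form a supermartingale. So $\sum_iY_i\le2\sum_i\mu_i+14\ln N$, except with probability $N^{-7}$. ∎

Fixing some event bits produces another instance of no larger size. It therefore suffices to bound sensitivity at a uniform $z$, using $N$ only as an upper bound on size.

### B.2 Decoders

Put $J=\lceil\log N\rceil$ and $\kappa=20J$, and let $z$ be uniform. Independently of $z$, form $W_0=[k]\supseteq W_1\supseteq\cdots$ by keeping each element with probability $1/2$ at each step.

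A **level-$j$ decoder with budget $b$** sees $W_0,\dots,W_j$, the bits outside $W_j$, and shared random coins. It may adaptively *read* at most $b$ bits in $W_j$. If it would exceed this budget, it stops and outputs 0. Decoders are used only in the analysis, so their running time is irrelevant.

A level-$i$ decoder can be simulated at any level $j\ge i$ with the same budget. A level-$j$ decoder *resolves* a level-$i$ decoder $D$ if it has read every bit of $W_j$ that $D$ reads. By simulation, it can tell which decoders it has resolved and obtain their outputs.

**Switching lemma** ([11], in the form of [12, Lemma 1]). *Take an ordered list of conjunctions, each of at most $b$ literals. Independently leave each variable free with probability $p<1/9$, and otherwise fix it uniformly. Repeatedly query all unknown variables of the first conjunction not yet falsified, until one is satisfied or none remain. The probability that some sequence of answers causes at least $\kappa$ queries is at most $(9pb)^\kappa$.*

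In the next two lemmas, $(D_u)$ is a finite family of level-$i$ decoders with budget $b\ge1$, and $a=\lceil\log(18b)\rceil$.

**Lemma 3 (Selection).** *Suppose each $D_u$ outputs a key from an ordered set. A level-$(i+a)$ decoder with budget $\kappa$ identifies and resolves one with the largest key, except with probability $2^{-\kappa}$.*

*Proof.* Condition on everything seen at level $i$. Each $D_u$ becomes a decision tree of depth at most $b$ in the uniform bits of $W_i$. List all paths of all trees as conjunctions, in decreasing order of key. The first satisfied conjunction is the actual path of a tree with the largest key. Apply the switching lemma with $p=2^{-a}$, for which $9pb\le1/2$. ∎

**Lemma 4 (Covering).** *Suppose each $D_u$ outputs a weight $w_u\ge0$, which may depend on $z$. Put $\gamma=12\cdot2^a\kappa\ln(2N+2)$. For every $j\ge i$, a level-$j$ decoder with budget $\kappa$ leaves unresolved at most a fraction $\gamma2^{i-j}$ of the total weight, except with probability $(2^j+2)2^{-\kappa}$.*

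*Proof.* Put $\eta=\gamma2^{i-j}$. The claim is trivial if $\eta\ge1$, and on outcomes with total weight zero. For $\eta<1$, set
$$R=\lfloor2^{j-i-a}/6\rfloor\ge2^{j-i-a}/12.$$
Draw fresh independent unit exponentials $E_{s,u}$ for $s\le R$, and let $u_s$ maximize $w_u/E_{s,u}$. By Lemma 3, $R$ decoders at level $i+a$ resolve all the $D_{u_s}$, except with probability $R2^{-\kappa}$.

These decoders read at most $R\kappa$ bits in total. Conditional on their runs, each such bit lies in $W_j$ independently with probability $2^{i+a-j}$. The probability that at least $\kappa$ of them do so is at most
$$\binom{R\kappa}{\kappa}2^{(i+a-j)\kappa}\le(\mathrm e/6)^\kappa\le2^{-\kappa}.$$
Our level-$j$ decoder simulates all $R$ of them.

Now condition on $z$, all sets $W_l$ and the coins of the $D_u$. The samples $u_s$ are then independent, with probabilities proportional to $w_u$. Each set $Q$ of at most $\kappa$ read positions determines a fixed family of unresolved decoders. If that family has weight fraction above $\eta$, all samples miss it with probability at most
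$$\exp(-\eta R)\le(2N+2)^{-\kappa}.$$
There are at most $(N+1)^\kappa$ choices of $Q$. So, except with probability $2^{-\kappa}$, every $Q$ that resolves all samples leaves a weight fraction of at most $\eta$ unresolved. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 1

Put $t=(d+1)\kappa$. We construct exact decoders with budget $t$, layer by layer. Attributes have level-0 decoders with budget 1.

Suppose layer $\ell-1$ is decoded at level $i$. A message and the presence of its edge can then be decoded with budget $b=2t+1$, or $b=3$ in the first layer. For each channel, apply Lemma 3 with the message as key, using $-\infty$ for absent edges. If the winning edge is absent, the aggregate is 0. Apply the lemma once more to the single decoder of the node's own state. Evaluating $\phi$ then decodes the new state at level $i+a$ with budget $t$.

Every state $g$ thus has a decoder at a level $j$ with $2^j\le64(108t)^{L-1}$. We used Lemma 3 at most $N$ times. Let $\beta(z)$ be the probability, given $z$, that any application fails. Then $\mathbb E\beta\le N^{-19}$.

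Give states the discrete metric. If $2^j>N$, then $s_g\le k\le 2^j$, so assume $2^j\le N$. Suppose $g(z)\ne g(z^e)$. Whenever $e\in W_j$, either the decoder reads $e$ on input $z$, or one of the two runs fails. Therefore
$$2^{-j}\le\Pr[\text{reads }e\mid z]+\beta(z)+\beta(z^e).$$
Summing over these $e$ gives
$$s_g(z)\le2^jt+2^j\sum_e\big(\beta(z)+\beta(z^e)\big).$$
The last term has expectation at most $2N^{-17}$, so it exceeds 1 with probability below $N^{-10}$.

Apply Lemma 2 with $B=2^jt+1$, and take a union bound over the at most $N$ states. With zero thresholds, published states are exact and every publication is a change of a true state. Equation (2) gives the time bound. ∎

### C.2 Proof of Theorem 2

View each scalar attribute, message, aggregate and state coordinate as a *gate*. This circuit has at most $N$ gates and depth at most $3L$. Put $t=(J+1)\kappa$, take $a$ and $\gamma$ from Lemmas 3 and 4 with $b=4t$, and set
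$$A=120\Lambda\gamma(J+1)=O(\Lambda\log^5N).$$

**Claim.** *Every gate $g$ of depth $r$ has, for each $0\le j\le J$, a level-$j$ decoder with budget $t$ and output $\hat g_j\in[-1,1]$. Unless an application of Lemma 3 or 4 fails,*
$$|\hat g_j-g|\le A^r2^{-j}. \tag{3}$$

Attributes are decoded exactly with one read. For the induction step, put $K=A^{r-1}\ge1$ and fix $j$.

**Max.** If $j<a$, output 0. Otherwise apply Lemma 3 to the level-$(j-a)$ estimates, treating absent edges as in C.1. In both cases the error is at most $K2^{a-j}\le AK2^{-j}$.

**Degree.** Apply Lemma 4 with $i=0$, using edge presence as the weight. Put $\eta=\gamma2^{-j}$. The number of resolved present edges is between $1-\eta$ and $1$ times the degree. Evaluating the aggregator at this number gives error at most $2\Lambda\eta$ if $\eta\le1/2$, and at most $2\le4\eta$ otherwise.

**A step shared by the remaining gates.** Suppose each input index $u$ has a weight $w_u\ge0$, computed at a level $i_0\le j$ with budget $t+1$. Write $w=\sum_uw_u$. For $i_0\le i\le j$, let $D_{u,i}$ compute this weight and the level-$i$ estimates of the one or two inputs indexed by $u$. Its budget is at most $4t$.

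Apply Lemma 4 separately for each $i$, using at most $t$ reads in total. Let $U$ be the set of indices resolved for some $i$. For $u\in U$, use the estimates from the largest such level $i(u)$. Their error is at most $\xi_u=K2^{-i(u)}$.

An index with $i(u)=i<j$ is unresolved at level $i+1$, so these indices have total weight at most $\gamma2^{i+1-j}w$. Summing over $i$ gives
$$
\sum_{u\notin U}w_u\le\gamma2^{i_0-j}w,\qquad
\sum_{u\in U}w_u\xi_u\le2\gamma(J+1)K2^{-j}w. \tag{4}
$$

**Message and update gates.** Take $i_0=0$ and $w_u=\lambda_u$ from (1). Evaluate the gate on the estimates, using 0 outside $U$. By (1) and (4), the error is at most $\Lambda\gamma(1+2(J+1)K)2^{-j}\le AK2^{-j}$.

**Attention.** Let $i_0=\lceil\log(\Lambda K)\rceil$. For $j<i_0$, output 0, with error at most $1\le\Lambda K2^{-j}$. Otherwise, give an absent edge weight 0 and a present edge weight $\exp(\Lambda\bar s_u)$, where $\bar s_u$ is the level-$i_0$ estimate of its score. Output the attention aggregate of the estimates $(\hat s_u,\hat x_u)$ over the present edges in $U$. This is exact if no edge is present.

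If some edge is present, let $\pi$ be the true attention distribution. Since $\Lambda|\bar s_u-s_u|\le1$, we have $\pi_u\le\mathrm e^2w_u/w$. Put $\rho_u=\exp(\Lambda(\hat s_u-s_u))$ on $U$, and $\rho_u=\hat x_u=0$ elsewhere. On $U$ we have $\Lambda\xi_u\le1$, and hence $|\rho_u-1|\le2\Lambda\xi_u$.

The estimated distribution is the normalization of $(\pi_u\rho_u)$. By the triangle inequality, its $\ell_1$ distance from $\pi$ is at most $2\sum_u\pi_u|\rho_u-1|$. Adding the error in the values gives
$$
|\hat g_j-g|\le3\sum_{u\notin U}\pi_u+(4\Lambda+1)\sum_{u\in U}\pi_u\xi_u.
$$
This also holds if $U$ contains no present edge, since the output is then 0. By (4) and $2^{i_0}\le2\Lambda K$, the right side is at most $16\mathrm e^2\Lambda\gamma(J+1)K2^{-j}\le AK2^{-j}$. This proves the claim.

**Sensitivity.** We fix one decoder for each gate and level, and reuse it with the same coins. There are at most $N(J+1)^2\le N^3$ applications of Lemmas 3 and 4, each failing with probability at most $3N^{-19}$. Neither lemma requires its input decoders to be accurate. So the conditional failure probability $\beta(z)$ satisfies $\mathbb E\beta\le3N^{-16}$.

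Now put $K=A^{3L}$, and suppose $e\in W_J$. If the level-$j$ decoder does not read $e$, it gives the same output on $z$ and $z^e$. When neither run fails, (3) then gives $|g(z)-g(z^e)|\le2K2^{-j}$. Take the largest such $j$, or use the bound 2 if there is none. This yields
$$
|g(z)-g(z^e)|\le2K2^{-J}+4K\sum_{j=0}^J2^{-j}\,\mathbf 1[\text{level }j\text{ reads }e]+2\cdot\mathbf 1[\text{a run fails}].
$$
Multiply by $2^J\mathbf 1[e\in W_J]$, and average with $z$ fixed. A bit read at level $j$ survives to $W_J$ with probability $2^{j-J}$. Summing over $e$ and using $k\le2^J$, we obtain
$$
s_g(z)\le2K+4K(J+1)t+2^{J+1}\sum_e\big(\beta(z)+\beta(z^e)\big).
$$
The last term has expectation at most $24N^{-14}$, so it exceeds 1 with probability at most $N^{-10}$. By Lemma 2 and a union bound, every gate travels total distance $(\Lambda\log N)^{O(L)}$, with probability at least $1-N^{-4}$.

**Cost.** Between consecutive publications in layer $\ell$, counting initialization as one, the candidate moves by more than $3\eta_\ell$. By Lemma 1, some coordinate of the true state moves by more than $\eta_\ell$. Each node therefore publishes at most $d\,\varepsilon^{-1}(\Lambda\log N)^{O(L)}$ times per layer. Apply (2). ∎

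### C.3 Proof of Theorem 3(i)

We approximate the network by a max network of polylogarithmic width. A $\delta$-move changes a standard aggregator by at most $3\Lambda\delta$, so every aggregator in use satisfies the stability bounds.

Choose tolerances backward from $\eta_L=\varepsilon$, for multisets of size at most $2m$. Given $\eta_\ell$:

1. Choose $\sigma$ so that a $2\sigma$-shift changes each aggregate by at most $\eta_\ell/(2\Lambda)$. Put $\eta_{\ell-1}=\min(\sigma,\eta_\ell)/\Lambda$.
2. Cover each message cube by a grid of mesh $\sigma$, and let $P$ bound the number of grid points.
3. Choose $\delta\le1/4$ so that a $4\delta$-duplication changes each aggregate by at most $\eta_\ell/(2\Lambda P)$.

By stability and constant depth, $P$ and all reciprocal tolerances are polylogarithmic.

For each layer, give each node $u$ independent uniform numbers $U_1(u),\dots,U_R(u)\in(0,1)$, carried as extra attributes. Round each message to the grid. For each original channel, grid point $p$ and $s\le R$, create a max channel. In it, $u$ sends $U_s(u)$ if its rounded message is $p$, and 0 otherwise.

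Suppose $c$ messages round to $p$, and let $M_s$ be the resulting maxima. They are zero exactly when $c=0$. Otherwise the variables $-\ln M_s$ are independent exponentials of rate $c$, because the messages depend only on the randomness of earlier layers. As in [19], a Chernoff bound puts $R/\sum_s(-\ln M_s)$ within $\delta c$ of $c$, except with probability $2\exp(-\Omega(R\delta^2))$. Its nearest integer $\hat c$ is then within $2\delta c$ of $c$. With $R=O(\delta^{-2}\log m)$, all estimates at all times are accurate with probability $1-m^{-4}$.

The new update function evaluates each aggregator on the grid points with multiplicities $\hat c$, and then applies $\phi$. Assume the previous states have error at most $\eta_{\ell-1}$. The estimated multiset differs from the true one by one $2\sigma$-shift and at most $P$ moves, each a $4\delta$-duplication or its reverse. So the aggregates have error at most $\eta_\ell/\Lambda$, and the new states have error at most $\eta_\ell$.

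Theorem 1 maintains this max network exactly within the stated cost. ∎

## D Proofs of the Lower Bounds

In the constructions below, each attribute holds a type from a constant-size set and a few numerical constants. Every layer copies these. In a max, mean or sum channel, neighbors of a designated type send their values. The others send $-1$ for max and 0 for mean or sum. A layer can thus pass values along edges, take maxima or minima, and apply fixed piecewise-linear operations clipped to $[-1,1]$. The width and $\Lambda$ are constant.

A *bit node* has a pending edge to a private marker node, and learns in the first layer whether that edge has arrived. A *hub* is adjacent to many leaves, which copy its value in the last layer. Insertions between unused nodes pad the number of events to $\Theta(m)$.

### D.1 Proof of Theorem 3(ii)

By instability, there is $a$ with the following property. For every $b$ and infinitely many $n$, some $\delta$-move $S\to S'$ satisfies
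$$|S|\le n,\qquad \delta=(\log n)^{-b},\qquad |f(S)-f(S')|>\zeta:=(\log n)^{-a}.$$
Put $T=\lfloor\delta^{-1/15}\rfloor$. We build a hub such that any estimate of it with error at most $\zeta/16$ changes at least $T-1$ times. Each node that evaluates $f$ has private neighbors supplying its multiset, and one permanent such neighbor also relays the result.

**The move is a shift.** Let $r=\lfloor1/\delta\rfloor-1$. A counter adjacent to $r$ bit nodes and one relay computes the mean $s/(r+1)$, where $s$ is the number of arrived bits. For each $0\le j\le r$, create an $f$-node with one neighbor for each element $x$ of $S$. This neighbor stores $x$ and its shifted position $x'$. It receives the mean from the relay and sends
$$x+\operatorname{clip}_{[-y,y]}(x'-x),\qquad y=\max\Big(0,\frac{s-j}{r+1}\Big).$$
Since $1/(r+1)\ge\delta$, the $f$-node obtains $F_j=f(S')$ if $s>j$, and $F_j=f(S)$ otherwise. The hub computes $\max_{j\text{ odd}}|F_{j-1}-F_j|$. This is zero for even $s$ and exceeds $\zeta$ for odd $s$, which forces $r\ge T$ changes.

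**The move is a duplication.** An element $x$ of multiplicity $c$ gains $c'$ copies, where $1\le c'\le\delta c$. Put $K=\lfloor c/2\rfloor$ and $\sigma=\delta^{1/3}$. For $|j|\le K$, let $F(j)$ be the value of $f$ when this multiplicity is $c+j$. Then $|F(0)-F(c')|>\zeta$, and $c'/K\le\sigma$ for large $n$.

A *timer with offset* $\theta\in[0,1]$ is an $f$-node that starts at position $j=-\lfloor\theta K\rfloor$ and has $K$ pending edges to neighbors that send $x$. Generate the order by independent uniform arrival times in $[0,1]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $K$ such times deviates from the identity by more than $y$ with probability at most $2\exp(-2Ky^2)$. Here $K\sigma^2=\Omega(\delta^{-1/3})$. So, with probability $1-o(1)$, each of the at most $2T$ timers below satisfies
$$|j/K-(t-\theta)|\le\sigma\quad\text{at all times }t. \tag{5}$$

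Partition $\{-K,\dots,K\}$ greedily from the left into maximal intervals on which $F$ varies by at most $\zeta/8$. A *breakpoint* is the first point of an interval other than the first, divided by $K$.

*Case 1: there are more than $2T$ breakpoints.* On each interval together with the following point, $F$ varies by more than $\zeta/8$. These stretches have disjoint interiors, and at least $T$ of them lie in $[-K,0]$ or at least $T$ lie in $[0,K]$. A timer with offset 1 or 0 traverses them all. The hub copies this timer, so its estimate changes in every stretch.

*Case 2: there are at most $2T$ breakpoints.* For some $w\in\{0,9\sigma,\dots,18T\sigma\}$, the window $[w-4\sigma,w+4\sigma]$ contains no breakpoint. For $i=1,\dots,T$, create a pair of timers with offsets $\theta_i=i/(T+1)$ and $\theta_i-w$. These offsets are valid because $w=o(1/T)$. The hub takes the maximum, over all pairs, of the absolute difference within the pair.

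By (5), the first timer of pair $i$ visits both 0 and $c'$ at times within $2\sigma$ of $\theta_i$. At those times the second timer has $|j/K-w|\le3\sigma$, so it stays in one interval. At one of the two times, the hub therefore exceeds $(\zeta-\zeta/8)/2=7\zeta/16$.

Conversely, the hub can exceed $\zeta/8$ only when some $t-\theta_i$ is within $w+\sigma$ of a breakpoint. These times have total measure $O(T^3\sigma)=o(1/T)$. Hence the hub falls to at most $\zeta/8$ between any two consecutive peaks, which forces $T-1$ changes.

**Completing the instance.** Each construction has size $n\operatorname{polylog}n$. Attach $n^2$ leaves to the hub, so that $m=\Theta(n^2)$. For large $n$ we have $(\log m)^{-a-1}\le\zeta/16$, and this error forces $\Omega(m\log^{b/15}m)$ changes. Only three networks were used, and none depends on $b$ or $n$. One of them therefore works for arbitrarily large $b$, each time for infinitely many $n$. ∎

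### D.2 Proof of Theorem 4

Let $r=\lfloor1/(8\varepsilon)\rfloor$ and $\Delta=2r+1$, so that $1/\Delta>2\varepsilon$. A *block* has a counter adjacent to $r$ bit nodes and to testers $0,\dots,r$. After $s$ of its events, the counter's mean is $s/\Delta$. Tester $j$ computes
$$\max\big(0,\;1/\Delta-|s/\Delta-j/\Delta|\big).$$
Maxima over the odd and the even testers give the parity of $s$ and its complement, encoded in $\{0,1/\Delta\}$. This uses four layers.

For fixed $D\ge2$, the parity of $b^{D-1}$ bits has a layered AND/OR circuit of depth $D$ and size $2^{O(b)}$, with negations only at the inputs. The standard construction [11] takes a $b$-ary tree of parities, writes its levels alternately as DNFs and CNFs, and merges adjacent gates of the same kind.

Take $D=L-5$ and $b=\lfloor c\log m\rfloor$, with $c$ small enough that the circuit has at most $m$ wires. Evaluate it on $b^{D-1}$ blocks using min and max, and make its output a hub with $m$ leaves. The total size is $O(m)$ because $r\le\sqrt m$.

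Each of the $rb^{L-6}$ block events changes every leaf by more than $2\varepsilon$. For the statement about max networks, take $r=1$ and let the counter read its single bit by max. ∎

### D.3 Proof of Theorem 5

Let $M$ be an $R\times R$ Boolean matrix.

**(a)** Join row node $i$ to column node $j$ when $M_{ij}=1$. Each column has $R$ adjacent switches, one per round. A switch has value 1 if its edge to an "on" marker has arrived and its edge to an "off" marker has not, and value 0 otherwise. Columns take the maximum of their switches, and rows take the maximum of their columns.

To multiply by $v$, turn on this round's switches in the support of $v$, query the rows, and turn those switches off. The size and the number of operations are $O(R^2)$. Total time $O(m^{3/2-\delta})$ would therefore refute OMv.

Attention with $s_u=x_u$ is within $(\ln n)/\Lambda$ of the maximum. Indeed, its weights $\pi$ satisfy
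$$\Lambda\sum_u\pi_ux_u+H(\pi)=\ln\sum_u\exp(\Lambda x_u),$$
and their entropy $H(\pi)$ is at most $\ln n$. All other maps have constant Lipschitz bounds, so a suitable $\Lambda=O(\log m)$ changes the outputs by at most $1/8$. The same reduction applies.

**(b)** Sum aggregation computes the parity of up to $P$ bits with constant depth and $O(P)$ edges. First sum the bits scaled by $1/P$, and apply the odd testers of D.2 with $\Delta=P$. Their sum is the parity divided by $P$. Copy it to $P$ nodes and sum again.

A Boolean product $Mv$ is the entrywise OR of $\lceil3\log R\rceil$ products over $\mathbb F_2$ with uniformly random subsets of $v$, with error probability at most $R^{-3}$ per entry. It therefore suffices to compute $T=R\lceil3\log R\rceil$ online products $Mv_t$ over $\mathbb F_2$.

Put $P=\lceil16T\ln R\rceil$. Each column computes the parity of $P$ private bit nodes, and each row computes the parity of its columns in $M$. Then $m=\Theta(RP)=\tilde O(R^2)$.

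Give the events independent uniform times in $[0,1]$. Split $[0,1/2]$ into $T$ equal windows, and query all rows after each window. The order is uniform, and the positions of the queries are independent of it.

If a column has $P'$ pending events, the number arriving in the next window is $\mathrm{Bin}(P',p)$, where $1/(2T)\le p\le1/T$. Its parity has bias $(1-2p)^{P'}\le\exp(-P'/T)$. By Hoeffding's inequality, all columns keep $P'\ge P/4$ with probability $1-o(1)$. In that case every bias is at most $R^{-4}$.

We can thus generate each window in another way. Draw a uniform target $y_t\in\mathbb F_2^R$, and sample the counts conditioned on the column parities becoming $y_t$. Then choose the events uniformly and shuffle them. Abort if some $P'<P/4$. This changes the distribution of the stream by $O(RT\cdot R^{-4})+o(1)=o(1)$ in total variation. Rejection sampling with geometric skips generates it in expected time $\tilde O(R^2)$.

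Run two copies of the algorithm, with targets $y_t$ and $y_t+v_t$. Each copy on its own has independent uniform targets, so both are correct with probability at least $4/5-o(1)$. Their rounded answers add up to $Mv_t$ over $\mathbb F_2$. Stopping each copy at 100 times its expected-time bound loses at most a further $1/50+o(1)$ in probability. For $\delta\le 1/2$, which we may assume, this solves OMv in time $\tilde O(R^{3-2\delta})$ with probability above $2/3$, a contradiction. ∎
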